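# Identification and Minimax Estimation of the Average Treatment Effect under Heavy Nondifferential Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier-resistant estimators of the average treatment effect (ATE) have small bias when outliers are rare or remote, and contamination that depends on covariates is regarded as their main difficulty. We show that, with a known propensity score, the main difficulty is dependence on the treatment. Consider a location model with an unknown error law, contaminated in the same way in both arms. The outliers may lie anywhere, may outnumber the clean data, and may depend arbitrarily on covariates. We characterize the treatment effects that are always identified in this setting and, for linear outcome models, estimate them at the root-$n$ rate. We then determine the minimax error under general contamination. If the contamination ratio is at most $\varepsilon$, its treatment-dependent part is at most $\eta$, and the propensity score error is at most $\kappa$, this error has order

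$$n^{-1/2}+\varepsilon^{1-1/k}\,(n^{-1/2}+\eta+\kappa\varepsilon)^{1/k}.$$

Here $k=3$ for standard Gaussian errors, $k=5$ for Gaussian errors of unknown variance, and $k=\infty$ for an unknown error law. The classical Huber rate is the case $\eta=\varepsilon$. For $s$-smooth outcome regressions in dimension $d$, with standard Gaussian errors and $\eta=\kappa=0$, the minimax exponent is $s/(6s+d)$.

## 1 Introduction

Inverse probability weighting (IPW) and doubly robust (DR) estimation are standard ways to estimate the ATE under confounding (Robins et al., 1994; Bang and Robins, 2005). Both average the recorded outcomes, so gross errors can ruin them. Median-based estimators limit the damage (Firpo, 2007; Zhang et al., 2012), and recent work uses trimming (Čížek and Čížková, 2026).

Harada and Fujisawa (2021) asked whether the influence of outliers can be removed altogether, even when contamination is heavy and depends on covariates. Their density power estimating equations are approximately unbiased if the outcome distribution is symmetric, the outliers are remote, and the contamination is homogeneous. A bias remains when the contamination ratio varies with the covariates, and the correction that they discuss needs a correct model for that ratio.

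Without remoteness, the general theory is discouraging. Contamination of ratio $\varepsilon$ destroys point identification (Horowitz and Manski, 1995) and forces an error of order $\varepsilon$ even for a Gaussian mean (Huber, 1964; Chen et al., 2018). Some exceptions are known. Additive outliers that are independent of the design permit consistent regression (Bhatia et al., 2017); in our model they are simply part of the error law. Outliers that are shifted copies of the clean law permit consistent location estimation, at a logarithmic rate in the Gaussian case (Kotekal and Gao, 2025; Diakonikolas et al., 2026b). For arbitrary covariate-dependent outliers, Diakonikolas et al. (2026a) obtain a logarithmic rate from the tails of a Gaussian design. A binary treatment has no such tails.

In this paper, we split the contamination into a part common to both arms and a part that differs between them. The second part vanishes when, for example, a blinded laboratory replaces some measurements by unrelated values. We call such contamination *nondifferential*. It cancels from contrasts between the arms, but it attenuates them by an unknown function of the covariates. We show when this attenuation can be undone, and we undo it without symmetry, remoteness, or any model for the contamination. We then give matching upper and lower bounds over the whole range from nondifferential to unrestricted contamination. These bounds also show that a correct model for the clean outcome cannot replace the propensity score.

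Several ingredients come from earlier work. Imbens and Rubin (1997) remove a common mixture component by differencing, in a setting where the attenuation factor is observable. In nonresponder models (Good, 1979; Tosh et al., 2025) the factor is unknown, but the common component is the control distribution itself. DiTraglia and García-Jimeno (2019) use higher moments to undo attenuation from a misclassified treatment, and Kanamori and Fujisawa (2015) treat the clean proportion as a free scale parameter. Characteristic functions are also the main tool in the work on shifted outliers cited above. General proof techniques are credited where they are used.

Section 2 describes the model, and Section 3 treats identification. Section 4 constructs the estimators, and Section 5 gives their rates and the lower bounds. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Potential Outcome and Treatment Effect

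We observe $n$ independent copies of $(Y,T,X)$, where $T\in\{0,1\}$ is the treatment and $X$ is the confounder. The clean potential outcomes $Y^{(0)},Y^{(1)}$ are independent of $T$ given $X$. The propensity score (PS) $p(x)=P(T=1\mid X=x)$ lies in $[c_0,1-c_0]$ for a constant $c_0\in(0,1/4]$.

**Assumption 1.** There are measurable functions $m_0,m_1$ and a probability law $F$ such that $Y^{(t)}-m_t(X)$ has conditional law $F$ given $X$, for $t=0,1$.

Put $\tau=m_1-m_0$, assumed integrable. The target is $\Delta=\mathbb E[\tau(X)]$, which equals $\mathbb E[Y^{(1)}-Y^{(0)}]$ when $F$ has a mean. The law $F$ may be skewed or heavy-tailed, and we write $\hat F$ for its characteristic function. Some restriction on the clean law is unavoidable, since otherwise the observed law could itself be declared clean.

### 2.2 Contamination

We use the contamination model of Harada and Fujisawa (2021). Given $T=t$ and $X=x$, the recorded outcome has law

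$$\tilde G_t(\cdot\mid x)=\{1-\varepsilon_t(x)\}F(\cdot-m_t(x))+\varepsilon_t(x)\,\delta_t(\cdot\mid x). \tag{1}$$

The ratios $\varepsilon_t(x)<1$ and the outlier laws $\delta_t(\cdot\mid x)$ are measurable and otherwise arbitrary. Define

$$w(x)=1-\varepsilon_0(x),\qquad D(x)=\tfrac12\big\|\varepsilon_1(x)\delta_1(\cdot\mid x)-\varepsilon_0(x)\delta_0(\cdot\mid x)\big\|,$$

where $\|\nu\|=|\nu|(\mathbb R)$. The contamination is *nondifferential* if $D(X)=0$ almost surely.

### 2.3 IPW and DR Under Nondifferential Contamination

If $D(x)=0$, then

$$\tilde G_1(\cdot\mid x)-\tilde G_0(\cdot\mid x)=w(x)\{F(\cdot-m_1(x))-F(\cdot-m_0(x))\}. \tag{2}$$

When the means exist, the ordinary IPW and DR estimators therefore target $\mathbb E[w(X)\tau(X)]$. Robust estimators that work arm by arm apply differently centered functions to the two arms, so they generally lose the cancellation in (2).

Both effects can be seen in the NHEFS experiment of Harada and Fujisawa, where 10% of the outcomes are replaced without regard to treatment. The IPW estimate moves from 3.441 to 3.111, close to $0.9\times3.441$, while the IPW medians give 2.686.

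## 3 Identification

In this section, all models satisfy Assumption 1 and have nondifferential contamination. We say that $\tau$ is *identified* if every such model with the same law of $(Y,T,X)$ has the same $\tau$ almost surely. We call $\tau$ *single-level* if $P(\tau(X)\ne0)>0$ and $|\tau(X)|$ is almost surely constant on $\{\tau(X)\neq0\}$.

**Theorem 1.**

(a) *If $\tau$ is not single-level, then it is identified for every $F$, every $w>0$, and all outlier laws.*

(b) *If $\tau$ is single-level and $\varepsilon\in(0,1)$, there are an error law and a contamination of constant ratio $\varepsilon$ whose observed law is also produced by an uncontaminated model with effect $(1-\varepsilon)\tau$.*

(c) *Every $\tau$ is identified if $\hat F$ has no real zero and $w(X)>1/2$ almost surely. This remains true if error laws may depend on $x$. It fails for $w\equiv1/2$.*

Parts (a) and (b) characterize the effects that are always identified. Variation in the size of the effect is enough to recover that size, even when most observations are outliers. Part (c) covers every infinitely divisible error law.

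## 4 Outlier-Cancelling Extensions of IPW and DR

The estimators below apply the same bounded function to both arms. The function is chosen so that its two clean expectations agree at the true parameter. By (2), the outliers then cancel, and the unknown factor $w(x)$ multiplies zero.

### 4.1 IPW-type Estimator

We first treat a constant effect $\Delta\ne0$ with known PS. In place of Assumption 1, it suffices here that $Y^{(1)}$ and $Y^{(0)}+\Delta$ have the same law given $X$. Any function of period $\Delta$ then has the required property.

Let $W=T/p(X)-(1-T)/\{1-p(X)\}$, let $m^\circ$ be any fixed function, and let $\mathbb P_n$ denote the sample mean. The statistic $\Phi_n(\xi)=\mathbb P_n[We^{i\xi(Y-m^\circ(X))}]$ has expectation

$$\Phi(\xi)=(e^{i\xi\Delta}-1)A(\xi),\qquad A(\xi)=\mathbb E\big[w(X)e^{i\xi(Y^{(0)}-m^\circ(X))}\big]. \tag{3}$$

This vanishes at $\xi^*=2\pi/|\Delta|$.

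Choose $\xi_0\in(0,\xi^*)$, using an upper bound on $|\Delta|$, and consider the grid $\xi_0+l/\sqrt n$, $l=0,1,\dots$. Let $\tilde\xi$ be the first grid point with $|\Phi_n|\le n^{-1/4}$, or $\xi_0$ if there is none. Let $\hat\xi$ minimize $|\Phi_n|$ over the grid points in $[\xi_0,4\tilde\xi/3]$. Define

$$\hat\Delta_{\rm IPW}=\operatorname{sign}(\mathbb P_n[W\arctan Y])\cdot2\pi/\hat\xi .$$

**Theorem 2.** *In this setting, suppose that the contamination is nondifferential and that $A$ has no zero in $[\xi_0,3\xi^*/2]$. Then $\hat\Delta_{\rm IPW}-\Delta=O_p(n^{-1/2})$.*

Under Assumption 1, the condition on $A$ holds for every $w$ if $\hat F$ has no zero and $\sup|m_0-m^\circ|<|\Delta|/6$. The implied constant can be large when $|A(\xi^*)|$ is small.

### 4.2 DR-type Estimator

We return to Assumption 1 and the general contamination (1). Let $\hat p$ be a working PS with values in $[c_0,1-c_0]$, either fixed or fitted on independent data.

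**Assumption 2.** For known constants $B\ge1$ and $\varepsilon\in(0,1)$, we have $|m_t|\le B$ and $\varepsilon_t(x)\le\varepsilon$. With $\omega=1/(4B)$, the numbers $f_j=\hat F(j\omega)$ satisfy $\operatorname{Re}f_j\ge1/2$ for $j=1,2,3$.

The last condition holds for any $F$ once $B$ is large. We consider three cases:

- **(K)** $F$ is known.
- **(G)** $F=N(0,\sigma^2)$ with unknown $\sigma\le B$.
- **(U)** $F$ is unknown, subject only to Assumption 2.

Write $f=(f_1,f_2,f_3)$ and $\theta=(m_0,m_1,f)$. Define vectors in $\mathbb C^3$ by

$$h(y)=(e^{ij\omega y})_{j=1}^3,\qquad \gamma(\mu,f)=(f_je^{ij\omega\mu})_{j=1}^3,\qquad \Gamma(\mu_0,\mu_1,f)=\gamma(\mu_1,f)-\gamma(\mu_0,f),$$

and put $\Gamma_\theta(x)=\Gamma(m_0(x),m_1(x),f)$. Let $q_t$ be a working version of $q_t^*(x)=\mathbb E[h(Y)\mid T=t,X=x]$ with $|q_t|\le\sqrt3$. The augmented IPW contrast is

$$V=q_1(X)-q_0(X)+\frac{T\{h(Y)-q_1(X)\}}{\hat p(X)}-\frac{(1-T)\{h(Y)-q_0(X)\}}{1-\hat p(X)}.$$

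With $z_t=e^{i\omega m_t(X)}$, our estimating function is

$$\psi=\frac{V_2}{f_2}-(z_0+z_1)\frac{V_1}{f_1}.$$

As in Prony's method, it comes from the polynomial $(z-z_0)(z-z_1)$.

**Theorem 3.** *Under Assumptions 1 and 2,*

$$\big|\mathbb E[V\mid X]-w(X)\Gamma_\theta(X)\big|\le4\sqrt3\,D(X)+\frac{|\hat p(X)-p(X)|}{c_0}\sum_{t}|q_t(X)-q_t^*(X)|. \tag{4}$$

*In particular, under nondifferential contamination, $\mathbb E[\psi\mid X]=0$ if either $\hat p=p$ or $(q_0,q_1)=(q_0^*,q_1^*)$.*

The unbiasedness is exact, and with a correct PS it requires no estimate of $w(x)$. Note that $q_t^*$ is the regression of the *contaminated* outcome.

The *linear model* is $m_t(x)=\beta_t^\top\phi(x)$, where $\phi$ is a known bounded vector of features that includes an intercept.

**Corollary 1.** *Consider the linear model in case (K), under the unbiasedness conditions of Theorem 3, with $\hat p,q_0,q_1$ fixed. Suppose that $\mathbb E[1\{\tau(X)\ne0\}\phi(X)\phi(X)^\top]$ is nonsingular. Put $\beta=(\beta_0,\beta_1)$ and $J=(z_1-z_0)\,\partial(z_0+z_1)/\partial\beta$. Then the equations*

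$$\mathbb P_n\operatorname{Re}(\bar J\psi)=0,\qquad \Delta=(\beta_1-\beta_0)^\top\mathbb P_n\phi(X)$$

*have a consistent sequence of roots. Every such sequence is $\sqrt n$-asymptotically normal, centered at the truth, with the sandwich covariance.*

### 4.3 Minimum-distance Estimator

To obtain uniform guarantees and to allow unknown $f$, we use (4) directly. The following rule is a form of estimation by pairwise tests (Yatracos, 1985; Birgé, 2006). Complex vectors are regarded as real vectors.

Suppose that each $\theta$ in a finite set $\Theta_n$ specifies a compact convex set $K_\theta(x)$ of possible values for the conditional mean of a response $V$. Let $\mathbf e_{\theta\theta'}(x)$ be the unit vector along the shortest element of $K_{\theta'}(x)-K_\theta(x)$, and zero if the sets meet. Define

$$\ell_{\theta\theta'}(x,v)=\langle\mathbf e_{\theta\theta'}(x),v\rangle-\max_{v'\in K_\theta(x)}\langle\mathbf e_{\theta\theta'}(x),v'\rangle,\qquad
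\hat\theta\in\arg\min_{\theta\in\Theta_n}\max_{\theta'\in\Theta_n}\mathbb P_n\ell_{\theta\theta'}. \tag{5}$$

For the linear model, let $\Theta_n$ be a finite $1/n$-net, in the supremum norm, of the parameters allowed in the case at hand. Split the sample into three nearly equal parts.

1. On the first part, apply (5) to the response $\big(1\{T=t\}(1,h(Y))\big)_{t=0,1}$ and the sets
$$K^\circ_\theta(x)=\big\{\big(p_t\,(1,\gamma(m_t(x),f))\big)_{t=0,1}:\ p_0,p_1\in[c_0,1]\big\}.$$
Call the result $\tilde\theta$, and put $q_t(x)=\gamma(\tilde m_t(x),\tilde f)$.
2. On the second part, apply (5) to $V$ and the segments $K_\theta(x)=\{w\Gamma_\theta(x):1-\varepsilon\le w\le1\}$. Call the result $\hat\theta$.
3. On the third part, average $\hat\tau(X_i)$ to obtain $\hat\Delta$, and average $\tilde\tau(X_i)$ to obtain $\tilde\Delta$.

## 5 Asymptotic and Minimax Properties

Suppose that $\mathbb E D(X)\le\eta$ and $\sup|\hat p-p|\le\kappa$, where $0\le\eta\le\varepsilon$ and $0\le\kappa\le1/2$. Since $D\le\varepsilon$, the choice $\eta=\varepsilon$ imposes no restriction. The estimators use neither $\eta$ nor $\kappa$. Put

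$$r=n^{-1/2}+\eta+\kappa\varepsilon .$$

Unless stated otherwise, positive constants $c,C$ and those implied by $\asymp$ depend only on $B$, $c_0$, the dimension of $\phi$, and an upper bound on $1/(1-\varepsilon)$.

### 5.1 Root-$n$ Consistency

**Theorem 4.** *Consider the linear model under Assumptions 1 and 2. In case (U), suppose that $\tau$ is not single-level. Then*

$$\mathbb E|\hat\Delta-\Delta|+\mathbb E\!\int|\hat\tau-\tau|\,dP_X\le C_*\,r .$$

*The constant $C_*$ may also depend on $\tau$ and $P_X$, but not on $F$, the functions $\varepsilon_t$, or the outlier laws.*

Thus, with a correct PS and nondifferential contamination, every linear effect covered by Theorem 1(a) is estimated at the rate $n^{-1/2}$. This holds for an unknown error law and any bound $\varepsilon<1$.

### 5.2 Minimax Rates

Fix $\phi$, a nonatomic law $P_X$, and a working PS with values in $[2c_0,1-2c_0]$. Let $\mathcal R_n$ be the infimum, over all estimators of $\Delta$, of the largest expected absolute error over the linear models that satisfy the conditions above.

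**Theorem 5.** *Put $k=3$ in case (K) with $F=N(0,1)$, and $k=5$ in case (G). Then*

$$\mathcal R_n\asymp n^{-1/2}+\varepsilon^{1-1/k}r^{1/k},$$

*and $\hat\Delta$ attains this rate. The upper bound with $k=3$ holds for every known $F$ satisfying Assumption 2. In case (U), $\mathcal R_n\asymp n^{-1/2}+\varepsilon$, and $\tilde\Delta$ attains this rate.*

When $\kappa=0$, the lower bounds use contamination that does not depend on $x$. Heterogeneous contamination therefore costs nothing in rate if the PS is known.

When $\kappa$ is a positive constant, the error is at least of order $\varepsilon$, even if $\eta=0$ and the Gaussian linear outcome model is correct. Hence no estimator is uniformly doubly robust with respect to the PS and the *clean* outcome model.

The difference between Theorems 4 and 5 in cases (K) and (G) comes from small nonzero effects. It resembles the difference between pointwise and uniform rates in finite mixtures (Heinrich and Kahn, 2018).

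Finally, we drop linearity. Let $X$ be uniform on $[0,1]^d$, $p\equiv1/2$, and $F=N(0,1)$. Let $m_0,m_1$ range over the Hölder ball of smoothness $s>0$ and radius $B$. Let the contamination be nondifferential with ratio at most a fixed $\varepsilon\in(0,1)$. Denote the minimax error by $\mathcal R_n^{s}$.

**Theorem 6.** *For all large $n$, with constants depending on $s,d,B,\varepsilon$,*

$$n^{-s/(6s+d)}e^{-C\sqrt{\log n}}\le\mathcal R^s_n\le Cn^{-s/(6s+d)} .$$

*The upper bound also holds for estimating the function $\tau$ in $L^1(P_X)$.*

In a clean randomized trial, the ATE is root-$n$ estimable without smoothness. Under contamination, its minimax exponent is the same as that of the whole function $\tau$.

### 5.3 Summary

Table 1 collects the rates for the linear model.

| Error law | Fixed parameter, $\eta=\kappa=0$ | Minimax, $\eta=\kappa=0$ | Minimax, $\eta\asymp\varepsilon$ or $\kappa\asymp1$ |
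|---|---|---|---|
| $N(0,1)$ | $n^{-1/2}$ | $n^{-1/6}$ | $\varepsilon$ |
| Gaussian, unknown variance | $n^{-1/2}$ | $n^{-1/10}$ | $\varepsilon$ |
| Unknown | $n^{-1/2}$ if $\tau$ is not single-level | $\varepsilon$ | $\varepsilon$ |

*Table 1: Error rates for fixed $\varepsilon$ as $n\to\infty$.*

The results use a common error law in the two arms, which Harada and Fujisawa do not require. Their method remains appropriate for remote outliers that differ between arms. We make no claim of computational efficiency for (5), and we report no numerical experiments.

## References

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61.

Bhatia, K., Jain, P., Kamalaruban, P. and Kar, P. (2017). Consistent robust regression. *NeurIPS*.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

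Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.

Čížek, P. and Čížková, V. (2026). Robust treatment estimation with high-dimensional controls. arXiv:2612.02095.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026a). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026b). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

DiTraglia, F. J. and García-Jimeno, C. (2019). Identifying the effect of a mis-classified, binary, endogenous regressor. *J. Econometrics* 209.

Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. *Econometrica* 75.

Good, P. I. (1979). Detection of a treatment effect when not all experimental subjects will respond to treatment. *Biometrics* 35.

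Harada, K. and Fujisawa, H. (2021). Outlier-resistant estimators for average treatment effect in causal inference. arXiv:2106.13946.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Imbens, G. W. and Rubin, D. B. (1997). Estimating outcome distributions for compliers in instrumental variables models. *Rev. Econ. Stud.* 64.

Kanamori, T. and Fujisawa, H. (2015). Robust estimation under heavy contamination using unnormalized models. *Biometrika* 102.

Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Inform. Theory* 71.

Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45.

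Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

Tosh, C., Zhang, B. and Tansey, W. (2025). Inference and estimation with unidentifiable latent treatment effects. arXiv:2502.08776.

van den Dries, L. (1986). A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.* 15.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

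Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

Zhang, Z., Chen, Z., Troendle, J. F. and Zhang, J. (2012). Causal inference on quantiles with an obstetric application. *Biometrics* 68.

## Appendix A: Proof of Theorem 1

Mark a second model with the same observed law by primes. By positivity and (2), for almost every $x$ and all real $\xi$,

$$w\,(e^{i\xi m_1}-e^{i\xi m_0})\hat F(\xi)=w'(e^{i\xi m_1'}-e^{i\xi m_0'})\hat F'(\xi).$$

Dividing by $\xi$ and letting $\xi\to0$ gives $w\tau=w'\tau'$. Hence $\tau$ and $\tau'$ have the same sign and the same zeros. Write $\operatorname{sinc}z=\sin z/z$. Where $\tau(x)\ne0$, taking moduli gives

$$|\operatorname{sinc}(\xi\tau/2)|\,|\hat F(\xi)|=|\operatorname{sinc}(\xi\tau'/2)|\,|\hat F'(\xi)|. \tag{A1}$$

**(a)** Characteristic functions do not vanish near zero. By (A1), the Taylor series at $\xi=0$ of $\log\operatorname{sinc}(\xi\tau/2)-\log\operatorname{sinc}(\xi\tau'/2)$ does not depend on $x$. Since $\log\operatorname{sinc}z=-z^2/6-z^4/180-\cdots$, both $\tau^2-\tau'^2$ and $\tau^4-\tau'^4$ are constant on $\{\tau\ne0\}$.

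If the first constant is nonzero, their ratio $\tau^2+\tau'^2$ is also constant, so $\tau$ is single-level. Otherwise $\tau=\tau'$.

**(b)** Let $b$ be the nonzero value of $|\tau|$, and put $\mu=\min(m_0,m_1)$. Take $F$ uniform on $[0,(1-\varepsilon)b]$ and outliers uniform on $[\mu+(1-\varepsilon)b,\mu+b]$.

An arm with location $\mu$ is then uniform on $[\mu,\mu+b]$. An arm with location $\mu+b$ is uniform on $[\mu+(1-\varepsilon)b,\mu+(2-\varepsilon)b]$. This is the uncontaminated model with errors uniform on $[0,b]$ and effect $(1-\varepsilon)\tau$.

**(c)** Put $\xi=2\pi/\tau'$ in (A1). Then $\tau/\tau'$ is an integer. It also equals $w'/w\in(0,2)$, so it equals 1. This argument uses only one value of $x$, so the error laws may depend on $x$.

For $w=1/2$, take $m_0=0$, $m_1=b$ and outlier law $F(\cdot-b/2)$. The observed law is that of an uncontaminated model with effect $b/2$ and error law $\{F+F(\cdot-b/2)\}/2$. ∎

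## Appendix B: Proofs for the Estimating Equations

### B.1 Proof of Theorem 2

Constants in this proof may depend on the distribution. The function $A$ is continuous and nonzero on $I=[\xi_0,3\xi^*/2]$. By (3),

$$c|\xi-\xi^*|\le|\Phi(\xi)|\le C|\xi-\xi^*|\qquad(\xi\in I).$$

For each $\xi$, Hoeffding's inequality gives $P(|\Phi_n(\xi)-\Phi(\xi)|\ge y/\sqrt n)\le4e^{-c'y^2}$. The maximum deviation over the $O(\sqrt n)$ grid points in $I$ is therefore $o_p(n^{-1/4})$.

Let $\xi^\circ$ be the grid point nearest to $\xi^*$. With probability tending to one, $\xi^\circ$ passes the threshold, and every grid point of $I$ that passes it is within $O(n^{-1/4})$ of $\xi^*$. Thus $\tilde\xi\to\xi^*$ in probability, and $\xi^\circ\in[\xi_0,4\tilde\xi/3]\subset I$ with probability tending to one.

On that event, $|\hat\xi-\xi^*|>M/\sqrt n$ implies one of the following:

- $|\Phi_n(\xi^\circ)|>cM/(2\sqrt n)$;
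- some grid point $\xi\in I$ with $|\xi-\xi^*|>M/\sqrt n$ satisfies $|\Phi_n(\xi)-\Phi(\xi)|\ge c|\xi-\xi^*|/2$.

Since $|\Phi(\xi^\circ)|\le C/\sqrt n$, for large $M$ their total probability is at most $C\sum_{l\ge M-1}e^{-c''l^2}$, uniformly in $n$. Hence $\hat\xi-\xi^*=O_p(n^{-1/2})$.

Finally,

$$\mathbb E[W\arctan Y]=\mathbb E\big[w(X)\{\arctan(Y^{(0)}+\Delta)-\arctan Y^{(0)}\}\big]$$

has the sign of $\Delta$. The estimated sign is therefore correct with probability tending to one. ∎

### B.2 Proof of Theorem 3

Conditioning on $X$ gives

$$\mathbb E[V\mid X]=q_1^*-q_0^*+\frac{p-\hat p}{\hat p}(q_1^*-q_1)+\frac{p-\hat p}{1-\hat p}(q_0^*-q_0).$$

By (1),

$$q_1^*-q_0^*=w\Gamma_\theta+(\varepsilon_0-\varepsilon_1)\gamma(m_1,f)+\int h\,d(\varepsilon_1\delta_1-\varepsilon_0\delta_0).$$

Since $|\varepsilon_0-\varepsilon_1|\le2D$ and $|h|,|\gamma|\le\sqrt3$, we obtain (4). When its right side vanishes,

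$$\mathbb E[\psi\mid X]=w\{(z_1^2-z_0^2)-(z_0+z_1)(z_1-z_0)\}=0.\qquad∎$$

### B.3 Proof of Corollary 1

The estimating functions have mean zero at the truth. They and their first two derivatives are bounded near it. At the truth, $\mathbb E[\partial\psi/\partial\beta\mid X]=-wJ$, so the expected Jacobian in $\beta$ is $-\mathbb E[w\operatorname{Re}(\bar JJ^\top)]$. Its quadratic form at a real vector $(b_0,b_1)$ is

$$-\omega^2\,\mathbb E\big[w\,|z_1-z_0|^2\,|z_0b_0^\top\phi+z_1b_1^\top\phi|^2\big].$$

Where $\tau\ne0$ we have $0<|\omega\tau|\le1/2$, so $z_0$ and $z_1$ are linearly independent over $\mathbb R$. The form is therefore negative definite. Adding the equation for $\Delta$ gives a nonsingular block triangular Jacobian.

These facts verify the hypotheses of Theorems 5.41 and 5.42 of van der Vaart (1998), which give asymptotic normality and existence of consistent roots. ∎

## Appendix C: Proofs of the Upper Bounds

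### C.1 The selection rule

**Lemma A1.** *Let $Z_n=\max_{\theta,\theta'\in\Theta_n}|(\mathbb P_n-P)\ell_{\theta\theta'}|$. For $\theta^*\in\Theta_n$, put $b=\mathbb E\operatorname{dist}(\mathbb E[V\mid X],K_{\theta^*}(X))$. The rule (5) satisfies*

$$\int\operatorname{dist}(K_{\hat\theta}(x),K_{\theta^*}(x))\,dP_X(x)\le2b+2Z_n .$$

*Proof.* Replacing $\mathbb E[V\mid X]$ by its projection on $K_{\theta^*}(X)$ changes each $P\ell_{\theta\theta'}$ by at most $b$. Hence $P\ell_{\theta^*\theta'}\le b$ for all $\theta'$, and the minimum in (5) is at most $b+Z_n$.

By the projection theorem,

$$\min_{v\in K_{\theta^*}}\langle\mathbf e_{\theta\theta^*},v\rangle-\max_{v\in K_\theta}\langle\mathbf e_{\theta\theta^*},v\rangle=\operatorname{dist}(K_\theta,K_{\theta^*}).$$

Thus $\mathbb P_n\ell_{\theta\theta^*}\ge\int\operatorname{dist}(K_\theta,K_{\theta^*})\,dP_X-b-Z_n$ for every $\theta$. Take $\theta=\hat\theta$. ∎

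In both selection steps of Section 4.3, $\mathbb EZ_n\le Cn^{-1/2}$. To see this, we use three known facts.

1. The real field with restricted analytic functions is o-minimal (van den Dries, 1986).
2. Every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski, 1992).
3. A uniformly bounded VC-subgraph class has expected uniform deviation at most $Cn^{-1/2}$ under every distribution (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Our sets are described by polynomials, and by sines and cosines on bounded intervals. Shortest vectors and maxima over these sets are defined by first-order formulas. Hence the subgraphs of $\ell_{\theta\theta'}$, as functions of $(\phi(x),v)$, belong to one definable family with parameters $(\beta,\beta',f,f',\varepsilon)$. The functions are uniformly bounded, so the claim follows.

We now apply Lemma A1, with $\theta$ the truth and $\theta^*$ a net point within $1/n$ of it. Their sets are within Hausdorff distance $C/n$.

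In step 1, $|q_t^*-\gamma(m_t,f)|\le2\sqrt3\,\varepsilon$, so $b\le C(\varepsilon+1/n)$. If $|p_t(1,\gamma)-p_t'(1,\gamma')|\le\rho$, then $|p_t-p_t'|\le\rho$ and $c_0|\gamma-\gamma'|\le(1+\sqrt3)\rho$. Therefore

$$\mathbb E\int\big\{|q_t-\gamma(m_t,f)|+|q_t-q_t^*|\big\}\,dP_X\le C(\varepsilon+n^{-1/2}). \tag{A2}$$

In step 2, condition on the first part of the sample. By (4) and (A2), $\mathbb Eb\le Cr$. Thus $\rho(x)=\operatorname{dist}(K_{\hat\theta}(x),K_\theta(x))$ satisfies

$$\mathbb E\int\rho\,dP_X\le Cr . \tag{A3}$$

### C.2 Recovering the effect from an attenuated contrast

Fix $x$, two parameters $\theta,\theta'$, and $w,w'\in[1-\varepsilon,1]$. Put

$$\rho=|w\Gamma_\theta-w'\Gamma_{\theta'}|,\qquad \bar\tau=\max(|\tau|,|\tau'|),\qquad u=\omega\tau/2,\qquad \bar m=(m_0+m_1)/2 .$$

Then $|u|\le1/4$ and $|\omega\bar m|\le1/4$. The coordinates of $\Gamma_\theta$ are $\Gamma_j=2if_je^{ij\omega\bar m}\sin(ju)$. Since $\operatorname{Re}(f_1e^{i\omega\bar m})\ge\frac12\cos\frac14-\sin\frac14>\frac15$,

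$$\operatorname{Re}\{w\Gamma_1/(2i)\}\ \text{equals $\tau$ times a number in }[c,C]. \tag{A4}$$

In particular,

$$\tau\tau'\le0\quad\Longrightarrow\quad|\tau-\tau'|\le C\rho. \tag{A5}$$

Let $A_j=w|\Gamma_j|$. Then $A_1\asymp|\tau|$ and $A_j=R_jA_1$, where

$$R_2=2|f_2/f_1|\cos u,\qquad R_3=|f_3/f_1|(4\cos^2u-1).$$

Both ratios lie in $[c,C]$, and neither involves $w$. The identity $A_1(R_j-R_j')=(A_j-A_j')+R_j'(A_1'-A_1)$, together with its symmetric version, gives

$$\bar\tau\,|R_j-R_j'|\le C\rho\qquad(j=2,3). \tag{A6}$$

**Lemma A2.** *With $k=3$ in case (K) and $k=5$ in case (G),*

$$\bar\tau^{\,k-1}|\tau-\tau'|\le C\rho,\qquad|\tau-\tau'|\le C(\rho+\varepsilon^{1-1/k}\rho^{1/k}).$$

*Proof.* By (A5) we may assume $\tau\tau'>0$. Exchanging the arms if necessary, we may assume $\tau,\tau'>0$. We prove the first inequality together with

$$|\tau-\tau'|\le C(\rho+\varepsilon\bar\tau). \tag{A7}$$

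The second inequality then follows from $\min(\varepsilon\bar\tau,\rho\bar\tau^{1-k})\le\varepsilon^{1-1/k}\rho^{1/k}$.

*Case (K).* Here $f=f'$, and $|\cos u-\cos u'|\ge c\bar\tau|\tau-\tau'|$. So (A6) gives the first inequality. Also $|w\sin u-w'\sin u'|\le C\rho$ and $|w-w'|\le\varepsilon$, which give (A7).

*Case (G).* Here $f_j=f_1^{j^2}$. The variance cancels from

$$H(u):=3\log R_3-8\log R_2=3\log(4\cos^2u-1)-8\log(2\cos u).$$

Differentiation gives

$$-\frac{dH}{du}=\frac{8\tan u\,\sin^2u}{4\cos^2u-1}\ge cu^3\qquad(0\le u\le1/4).$$

Thus $|H(u)-H(u')|\ge c\bar\tau^3|\tau-\tau'|$, and (A6) gives the first inequality.

The variance also cancels from $A_1R_2^{-1/3}=2^{2/3}w\sin u\,(\cos u)^{-1/3}$. By (A6), this quantity differs from its primed version by at most $C\rho$. The function $\sin u\,(\cos u)^{-1/3}$ vanishes at zero and has derivative in $[c,C]$, so (A7) follows. ∎

### C.3 Proof of Theorem 4

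Apply Section C.2 with $\theta'=\hat\theta$, choosing $w,w'$ at each $x$ to attain the distance $\rho(x)$ in (A3). Set $k=3$ in case (U). We claim that

$$|\tau(x)|^{k-1}|\hat\tau(x)-\tau(x)|\le C\rho(x)+C_*\int\rho\,dP_X. \tag{A8}$$

In cases (K) and (G), this follows from Lemma A2. It is trivial if $\tau=0$ almost surely.

In the remaining case, put

$$y=\cos^2u,\qquad y'=\cos^2u',\qquad \alpha_2=\Big|\frac{f_2f_1'}{f_1f_2'}\Big|^2,\qquad\alpha_3=\Big|\frac{f_3f_1'}{f_1f_3'}\Big| .$$

The numbers $\alpha_2,\alpha_3$ do not depend on $x$. By (A6),

$$\bar\tau|\alpha_2y-y'|\le C\rho,\qquad\bar\tau|\alpha_3(4y-1)-(4y'-1)|\le C\rho .$$

Eliminating $y'$ gives $|\tau|\,|4(\alpha_3-\alpha_2)y+1-\alpha_3|\le C\rho$.

Since $\tau$ is neither zero nor single-level, the functions $1$ and $y(x)$ are linearly independent in $L^1(|\tau|\,dP_X)$. Integration therefore gives $|\alpha_2-1|\le C_*\int\rho\,dP_X$. It follows that

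$$\bar\tau|y-y'|\le C\rho+C_*\int\rho\,dP_X .$$

If $\tau\tau'>0$, then $|y-y'|\ge c\bar\tau|\tau-\tau'|$. Otherwise (A5) applies. This proves (A8).

On $\{\tau=0\}$, (A5) gives $|\hat\tau|\le C\rho$. Put $\Omega=|\tau|^{k-1}+1\{\tau=0\}$. By (A3) and (A8),

$$\mathbb E\int\Omega\,|\hat\tau-\tau|\,dP_X\le C_*r .$$

The weight $\Omega$ is positive and bounded. Hence the norms of $L^1(\Omega\,dP_X)$ and $L^1(P_X)$ are equivalent on the finite-dimensional span of $\phi$. This gives the bound for $\hat\tau$. Averaging over the third part of the sample adds at most $Cn^{-1/2}$. ∎

### C.4 Upper bounds in Theorem 5

In cases (K) and (G), Lemma A2, (A3) and Jensen's inequality give

$$\mathbb E|\hat\Delta-\Delta|\le C(r+\varepsilon^{1-1/k}r^{1/k}).$$

Since $\eta+\kappa\varepsilon\le\min(2\varepsilon,r)\le(2\varepsilon)^{1-1/k}r^{1/k}$, this is the stated bound.

In case (U), $e^{i\omega\tau}$ is the ratio of the first coordinates of $\gamma(m_1,f)$ and $\gamma(m_0,f)$, whose moduli are at least $1/2$. The same holds for $\tilde\theta$. As $|\omega(\tilde\tau-\tau)|\le1$, we get $|\tilde\tau-\tau|\le C\sum_t|q_t-\gamma(m_t,f)|$. Now use (A2). ∎

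### C.5 Upper bound in Theorem 6

Passing the approximation error of a net through Lemma A2 would take its cube root. To avoid this loss, we enlarge the sets. For $a\in(0,1]$, define

$$K_\theta(x)=\operatorname{conv}\{w\Gamma(\mu_0,\mu_1,f):\ 1-\varepsilon\le w\le1,\ |\mu_t|\le B,\ |\mu_t-m_t(x)|\le a\}.$$

**Lemma A3.** *In case (K), if $\rho=\operatorname{dist}(K_\theta(x),K_{\theta'}(x))$, then $|\tau(x)-\tau'(x)|\le C(a+\rho^{1/3})$.*

*Proof.* Choose $v\in K_\theta$ and $v'\in K_{\theta'}$ with $|v-v'|=\rho$. By symmetry, assume $\tau\ge|\tau'|$. Since $\rho$ is bounded, we may also assume $\tau>C_1(a+\rho)$ for a large constant $C_1$.

By (A4), $\operatorname{Re}\{v_1/(2i)\}\ge c\tau$. Hence $\operatorname{Re}\{v_1'/(2i)\}\ge c\tau/2$, and another use of (A4) gives $\tau'+2a\ge c'\tau$. For large $C_1$, both $\tau$ and $\tau'$ therefore exceed $2a$. Every generator of either set then has $\mu_1>\mu_0$.

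Write $v=\sum_l\lambda_lw_l\Gamma(\mu_{0l},\mu_{1l},f)$ as a finite convex combination, and put $M=\sum_l\lambda_lw_l(\mu_{1l}-\mu_{0l})$. Draw $l$ with probability $\lambda_lw_l(\mu_{1l}-\mu_{0l})/M$. Draw an independent uniform $U$ on $[0,1]$, and set $S=(1-U)\mu_{0l}+U\mu_{1l}$. Then

$$v_j=ij\omega f_jM\,\mathbb Ee^{ij\omega S},\qquad|S-m_0-\tau U|\le a .$$

Let $S^\circ$ be an independent copy of $S$. Using $|\cos y-\cos y'|\le|y-y'|\max(|y|,|y'|)$, we obtain

$$|\mathbb Ee^{ij\omega S}|^2=\mathbb E\cos\{j\omega(S-S^\circ)\}=\operatorname{sinc}^2(ju)+O(a\tau)\qquad(j=1,2).$$

Also $|\mathbb Ee^{ij\omega S}|\ge\cos(1/2)$, because $|S|\le B$. Therefore

$$R(v):=\Big|\frac{v_2f_1}{v_1f_2}\Big|=2\cos u+O(a\tau).$$

Likewise $R(v')=2\cos u'+O(a\tau)$. Since $|v_1|\ge c\tau$ and $R(v')\le C$, we have $|R(v)-R(v')|\le C\rho/\tau$.

Combining these bounds gives $\tau-\tau'\le C(a+\rho/\tau^2)$. Finally, $\tau-\tau'\le\tau$ and $\min(\tau,\rho/\tau^2)\le\rho^{1/3}$. ∎

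The Hölder ball has an $a$-net in the supremum norm whose log-cardinality is at most $Ca^{-d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Let $\Theta_n$ consist of pairs from this net. Apply (5) to half of the sample, with the enlarged sets, $\hat p=p$, and $q_t=0$.

For a net point within $a$ of the truth, (4) gives $b=0$. Hoeffding's maximal inequality gives $\mathbb EZ_n\le C(a^{-d/s}/n)^{1/2}$. By Lemmas A1 and A3 and Jensen's inequality,

$$\mathbb E\int|\hat\tau-\tau|\,dP_X\le C\{a+(a^{-d/s}/n)^{1/6}\}.$$

Take $a=n^{-s/(6s+d)}$, and average $\hat\tau$ over the other half of the sample. ∎

## Appendix D: Proofs of the Lower Bounds

### D.1 A least favorable family

We build models with different effects but the same attenuated effect $a$. As in Chen et al. (2018), the outliers are chosen to hide the difference. Here they must be the same in both arms, so they can hide only part of it.

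Let $w_0=1-\varepsilon/2$ and $w_1=1-\varepsilon/4$. For $w\in[w_0,w_1]$ and $0\le a\le1/2$, put $\tau_w=a/w\le1$. Set $\sigma^2(\tau)=1$ if $k=3$, and $\sigma^2(\tau)=1-\tau^2/12$ if $k=5$. Let $g_\tau$ be the $N(0,\sigma^2(\tau))$ density.

Take constant regressions $m_t=(t-\frac12)\tau_w$. Split the clean part of each arm into even and odd functions:

$$w\,g_{\tau_w}(y\mp\tau_w/2)=G_w^+(y)\pm G_w^-(y).$$

Upper signs refer to $t=1$. Put $\zeta(y)=e^{-0.4y^2}$ and

$$S=G^+_{w_1}+\frac{\varepsilon}{4}\frac{\zeta}{\int\zeta},\qquad Q_w=S-G_w^+ .$$

Then $\int S=1$ and $\int Q_w=1-w$.

**Lemma A4.** *There is an absolute constant $a_0>0$ such that, for $a\le a_0$ and $w,w'\in[w_0,w_1]$,*

$$Q_w\ge c\varepsilon\zeta,\qquad S\pm G_w^-\ge ce^{-0.6y^2},\qquad|G_w^--G^-_{w'}|\le C\varepsilon a^k\zeta .$$

*Proof.* All Gaussian densities below have variance in $[11/12,1]$ and mean in $[-1/2,1/2]$. Each of their derivatives in $(\tau,y)$ of fixed order is therefore bounded by $C\zeta$, uniformly for $|\tau|\le1$. Also $|\tau_w-\tau_{w'}|\le a\varepsilon$.

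It follows that $G_w^+\le G^+_{w_1}+Ca\varepsilon\zeta$. This proves the first claim for small $a_0$. The second follows from $S\pm G_w^-\ge w\,g_{\tau_w}(y\mp\tau_w/2)$.

For the third, write

$$G_w^-(y)=-\frac a2\Lambda(\tau_w,y),\qquad\Lambda(\tau,y)=\int_{-1/2}^{1/2}(\partial_yg_\tau)(y-\tau v)\,dv .$$

The Fourier transform of $\Lambda(\tau,\cdot)$ is a constant multiple of $\xi\operatorname{sinc}(\xi\tau/2)e^{-\sigma^2(\tau)\xi^2/2}$. This is even in $\tau$. When $k=5$, its coefficient of $\tau^2$ also vanishes, by the choice of $\sigma^2(\tau)$.

Thus $\partial_\tau^j\Lambda(0,\cdot)=0$ for $1\le j\le k-2$. Taylor's theorem gives $|\partial_\tau\Lambda|\le C|\tau|^{k-2}\zeta$. Hence $|G_w^--G_{w'}^-|\le Ca\cdot a^{k-2}\cdot a\varepsilon\,\zeta$. ∎

Let $\mathsf M_w$ be the model with PS $\hat p$, the clean laws above, contamination ratio $1-w$, and outlier density $Q_w/(1-w)$ in both arms. It is nondifferential, and its observed densities are $S\pm G_w^-$. The effects of $\mathsf M_{w_0}$ and $\mathsf M_{w_1}$ differ by at least $a\varepsilon/4$.

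### D.2 Lower bounds in Theorem 5

We use Le Cam's inequality. If two models, or two mixtures of models, have constant effects that differ by $g$, and their sample laws have total variation distance $\mathrm{TV}$, then $\mathcal R_n\ge g(1-\mathrm{TV})/2$. Two uncontaminated Gaussian models give $\mathcal R_n\ge cn^{-1/2}$ in all three cases.

Put $R=G^-_{w_0}-G^-_{w_1}$. Then $\int R=0$ and $|R|\le C\varepsilon a^k\zeta$. Each of the following choices of $a$, with a small constant $c$, gives $\mathcal R_n\ge c'\varepsilon a$.

*Sampling error.* Take $a=c\min\{1,(n\varepsilon^2)^{-1/(2k)}\}$. By Lemma A4, the chi-squared divergence between $\mathsf M_{w_0}$ and $\mathsf M_{w_1}$ for one observation is at most

$$C\varepsilon^2a^{2k}\int\zeta^2e^{0.6y^2}dy\le\frac1{4n}.$$

The sample laws then have $\mathrm{TV}\le1/2$.

*Differential contamination.* Take $a=c(\eta/\varepsilon)^{1/k}$. In $\mathsf M_{w_1}$, replace $Q_{w_1}$ by $Q_{w_1}\pm R$ in the two arms. These functions are nonnegative and have the same mass as $Q_{w_1}$. The new model has $D=\int|R|\le\eta$, and its observed law is exactly that of $\mathsf M_{w_0}$.

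*Propensity score error.* For $\kappa>0$, take $a=c\kappa^{1/k}$. We use a random perturbation in the manner of Robins and Ritov (1997). Divide the covariate space into $N$ cells of equal probability, and let $\chi(x)$ be an independent random sign on each cell. In $\mathsf M_{w_1}$, replace the PS and $Q_{w_1}$, respectively, by

$$p=\hat p+\kappa\chi\,\hat p(1-\hat p),\qquad Q_{w_1}+(2\hat p-1+2\chi/\kappa)R .$$

The latter function is nonnegative by Lemma A4 and is common to both arms. Also $p\in[c_0,1-c_0]$ and $|p-\hat p|\le\kappa$. Every such model is therefore admissible and has effect $\tau_{w_1}$.

Averaging over $\chi(x)$, the densities of $(T,Y)$ given $X=x$ are

$$\hat p\,\{S+G^-_{w_1}+(2\hat p-1)R+2(1-\hat p)R\}=\hat p\,(S+G^-_{w_0})\qquad(T=1),$$

$$(1-\hat p)\{S-G^-_{w_1}+(2\hat p-1)R-2\hat pR\}=(1-\hat p)(S-G^-_{w_0})\qquad(T=0).$$

So the mixture agrees with $\mathsf M_{w_0}$ whenever the $X_i$ lie in distinct cells. Hence $\mathrm{TV}\le n^2/N$, and we take $N=2n^2$.

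If $n^{-1/2}>\varepsilon$, then $\varepsilon^{1-1/k}n^{-1/(2k)}\le n^{-1/2}$. Combining the four bounds therefore gives

$$\mathcal R_n\ge c\big[n^{-1/2}+\varepsilon^{1-1/k}\{n^{-1/(2k)}+\eta^{1/k}+(\kappa\varepsilon)^{1/k}\}\big].$$

This proves the lower bound in cases (K) and (G).

In case (U), use the two models from the proof of Theorem 1(b), with $m_0=0$ and $m_1=1$. Their error laws are supported in $[0,1]$, so $\operatorname{Re}f_j\ge\cos(3/4)>1/2$. Their observed laws coincide, and their effects differ by $\varepsilon$. ∎

### D.3 Lower bound in Theorem 6

We place the family with $k=3$ in many small cubes and use priors with matching moments, as in Lepski et al. (1999). Put

$$L=e^{\sqrt{\log n}},\quad M=\lceil3\sqrt{\log n}\rceil,\quad N_0=\lceil(nL^2)^{1/(6s+d)}\rceil,\quad N=N_0^d,\quad a=cN_0^{-s}.$$

For large $n$, we have $N\le n$, $a^2L\le1$ and $na^6L^2/N\le1$.

*The models.* Divide $[0,1]^d$ into $N$ equal cubes with lower corners $x_l$. Fix a smooth nonzero function $0\le b\le1$ with compact support in $(0,1)^d$. On cube $l$, use the family of Section D.1 with attenuated effect $a(x)=a\,b(N_0(x-x_l))$ and clean proportion $z_l^{-1/2}$, where

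$$z_l\in I:=[w_1^{-2},w_0^{-2}]\subset[1,4].$$

The regressions are $m_t(x)=(t-\frac12)a(x)\sqrt{z_l}$. For small $c$, they lie in the Hölder ball. The effect is

$$\Delta=a\Big(\int b\Big)\frac1N\sum_l\sqrt{z_l}.$$

*The priors.* Give the point $\min I+j|I|/M$ the mass $2^{1-M}\binom Mj$, for $0\le j\le M$. The even and odd indices define probability measures $\nu_0$ and $\nu_1$.

Integration against $\nu=\nu_0-\nu_1$ is a multiple of an $M$th finite difference. It therefore annihilates polynomials of degree below $M$. On $[1,4]$, the $M$th derivative of $\sqrt z$ has modulus at least $4^{-M-1}(M-2)!$. The mean value theorem for finite differences gives

$$\Big|\int\sqrt z\,d\nu\Big|\ge2^{1-M}(|I|/M)^M\,4^{-M-1}(M-2)!\ge e^{-CM}.$$

Under prior $j\in\{0,1\}$, draw the $z_l$ independently from $\nu_j$. The two prior means of $\Delta$ differ by some $g\ge cae^{-CM}$. Under either prior, the standard deviation of $\Delta$ is at most $CaN^{-1/2}=o(g)$.

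*The distance between the mixtures.* Use $z_*=\min I$ as a reference. Write the conditional likelihood ratio of $z$ to $z_*$ as $1+\Psi_z(Y,T,X)$, and put

$$H_x(z,z')=\mathbb E_{z_*}[\Psi_z\Psi_{z'}\mid X=x].$$

For $k=3$, the function $\Lambda(\tau,y)$ is even and entire in $\tau$. For complex $|\tau|\le1$, it satisfies $|\Lambda(\tau,y)-\Lambda(0,y)|\le C|\tau|^2\zeta(y)$. Hence the odd part $-\frac12a(x)\Lambda(a(x)\sqrt z,y)$ is entire in $z$. For $|z|\le L$, it differs from its value at $z_*$ by at most $Ca^3L\zeta(y)$.

The even part $S$ does not depend on $z$. By the density bound in Lemma A4, $H_x$ extends analytically to $|z|,|z'|\le L$, with $|H_x|\le Ca^6L^2$. Consequently

$$\Xi_l(z,z')=\Big\{1+\int_{\text{cube }l}H_x(z,z')\,dx\Big\}^n$$

is analytic there and bounded by $\exp(Cna^6L^2/N)\le C'$. By Cauchy's estimate, its coefficient of $z^jz'^{j'}$ has modulus at most $C'L^{-j-j'}$.

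Given $X_1,\dots,X_n$, the cubes are independent under both mixtures. Let $\mathrm{TV}_l$ be the conditional total variation distance in cube $l$. The Cauchy–Schwarz inequality gives

$$4\,\mathrm{TV}_l^2\le\iint\prod_{i:\,X_i\in\text{cube }l}\{1+H_{X_i}(z,z')\}\,d\nu(z)\,d\nu(z').$$

Take expectations over the covariates. Since $\nu$ annihilates all powers below $M$ and is supported in $[1,4]$,

$$4\,\mathbb E\,\mathrm{TV}_l^2\le\iint\Xi_l\,d\nu\,d\nu\le C\Big\{\sum_{j\ge M}(4/L)^j\Big\}^2\le C'(4/L)^{2M}.$$

The total variation distance between the two mixtures is thus at most $\sum_l\mathbb E\,\mathrm{TV}_l\le Cn(4/L)^M$, which tends to zero.

*Conclusion.* Any estimator defines a test that chooses the nearer prior mean. The two error probabilities of this test sum to at least $1-o(1)$. By Chebyshev's inequality, $\Delta$ is within $g/4$ of its prior mean with probability $1-o(1)$ under each prior. So, under one of the priors, the estimator errs by at least $g/4$ with probability at least $1/2-o(1)$. Therefore, for large $n$,

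$$\mathcal R_n^s\ge cg\ge n^{-s/(6s+d)}e^{-C\sqrt{\log n}}.\qquad∎$$
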